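# The effect of a single outlier on equivariant plug-in discriminant rules in high dimensions

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Affine equivariance; Discriminant analysis; Gross-error sensitivity; High dimension; Minimax robustness; S-estimators.

*AMS subject classifications:* Primary 62G35; secondary 62H30, 60B20.

## ABSTRACT

Fisher's rule is usually made robust by inserting affine equivariant estimates of two centers and a scatter matrix. This paper determines how much protection that recipe can give when the ratio of the dimension to the total sample size $N$ tends to $\gamma\in(0,1)$. The two populations are normal, with a common covariance matrix, a fixed Mahalanobis distance $\Delta$, equal priors and equal sample sizes. Whatever equivariant estimator is used, replacing one observation in the least favorable way pushes the classification error to at least an explicit level, strictly above the limiting error of Fisher's rule on clean data. If $\Delta^2\le\gamma^3/(1-\gamma)$, this level is $1/2$. Otherwise it is the exact asymptotic minimax error, and it stays the same for any given number $o(N)$ of outliers. A linear rule that is not of the plug-in type loses nothing under the same contamination.

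## RÉSUMÉ

On considère deux populations normales équiprobables de même covariance et deux échantillons de même taille, le rapport de la dimension à la taille totale tendant vers $\gamma\in(0,1)$. Quel que soit l'estimateur équivariant substitué dans la règle de Fisher, le remplacement le plus défavorable d'une seule observation porte l'erreur de classement au moins à un niveau explicite, supérieur à l'erreur de la règle classique sans contamination. Ce niveau vaut $1/2$ ou bien est exactement l'erreur minimax asymptotique. Une règle linéaire d'un autre type évite cette perte.

## 1. INTRODUCTION

Suppose that a training sample consists of $N=2n$ independent $p$-variate observations. Those with index in $I_1=\{1,\dots,n\}$ come from a population $\wp_1$ with distribution $N(\mu_1,\Sigma)$. Those with index in $I_2=\{n+1,\dots,N\}$ come from $\wp_2$, with distribution $N(\mu_2,\Sigma)$. Given estimates $(t_1,t_2,C)$ of $(\mu_1,\mu_2,\Sigma)$, the *plug-in rule* assigns $x$ to $\wp_1$ when

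$$\hat\lambda^t\Big(x-\frac{t_1+t_2}{2}\Big)>0,\qquad \hat\lambda=C^{-1}(t_1-t_2). \tag{1}$$

We consider all estimators with $C$ positive definite that satisfy the following condition.

**(E)** If each $x_i$ with $i\in I_j$ is replaced by $Ax_i+b_j$, where $A$ is nonsingular and $b_1,b_2\in\mathbb R^p$, then $t_j$ becomes $At_j+b_j$ and $C$ becomes $ACA^t$.

The estimator must be Borel measurable, and it may be undefined on an invariant Lebesgue null set of samples. Neither continuity nor consistency is required.

Croux & Dehon (2001) apply an affine equivariant location/scatter estimator to each group and average the two scatter matrices. Every such procedure satisfies (E). So do the two-sample estimators of Hawkins & McLachlan (1997), He & Fung (2000) and Hubert & Van Driessen (2004), whenever they are well defined and ties are broken equivariantly. Croux & Dehon found the S-estimator that minimizes the largest influence of an outlier on the classification error. They also showed that this influence vanishes when the priors are equal. The second-order term was obtained by Croux, Filzmoser & Joossens (2008).

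These results describe samples that are large compared with the dimension. We ask whether any choice of estimator still makes one outlier harmless when $p/N\to\gamma\in(0,1)$, and which choice is then the most robust.

The answer takes a simple form. Let the priors be equal and let $\Delta^2=(\mu_1-\mu_2)^t\Sigma^{-1}(\mu_1-\mu_2)>0$ be fixed. It is classical (see Raudys & Young 2004) that the error of Fisher's rule on clean data tends to

$$E_0=\Phi\Big(-\frac\Delta2\cos\theta_0\Big),\qquad \theta_0=\arccos\frac{\Delta\sqrt{1-\gamma}}{\sqrt{\Delta^2+4\gamma}}. \tag{2}$$

We prove that for every estimator satisfying (E), one replaced observation, chosen with knowledge of the sample and the parameters, yields a limiting error of at least $\min(E_\gamma,1/2)>E_0$. Here

$$E_\gamma=\Phi\Big(-\frac\Delta2\cos\theta_\gamma\Big),\qquad \theta_\gamma=\arctan\frac\gamma2+\arccos\frac{\Delta(2-\gamma)}{\sqrt{(\Delta^2+4\gamma)(4+\gamma^2)}}. \tag{3}$$

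The bound is attained whenever $E_\gamma\le1/2$.

The closest earlier work is that of Morales-Jimenez, Couillet & McKay (2015), on monotone M-estimators of scatter with deterministic outliers in the same asymptotic regime. They showed that an outlier of ordinary Mahalanobis length receives an ordinary weight and leaves a rank-one perturbation that does not vanish. The same mechanism is at work here. What we add is that no equivariant estimator can escape it, together with its exact cost for classification. Discriminant rules built on regularized M-estimators were analyzed in this regime by Auguin, Morales-Jimenez & McKay (2021), and the difficulties of S-estimators in high dimension were pointed out by Rocke (1996).

The general lower bounds in the literature do not detect the effect. Chen, Gao & Ren (2018) found the minimax rate $\sqrt{p/N}+\varepsilon$ for estimating $\Sigma$ under a fraction $\varepsilon$ of contamination. Iverson, Kamath, Mouzakis & Smith (2026) use the same replacement scheme as we do. They show that the sensitivity of a rate-optimal estimator of a normal mean is at least of order $\varepsilon+\sqrt{\varepsilon p/N}$. In both results the contribution of one outlier tends to zero. Other costs of affine equivariance were found by Tyler (2010), for at most $p+1$ observations, and by Chen & Cherapanamjeri (2023), for mean estimation under moment conditions.

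Section 2 defines the worst-case classification error. Section 3 relates the separation that a direction achieves on the training sample to its true error. The lower bound and the most robust plug-in rule are given in Section 4. Section 5 compares them with a rule that is not of the form (1), and Section 6 concludes.

## 2. THE WORST-CASE CLASSIFICATION ERROR

Throughout, $N\to\infty$, $p/N\to\gamma\in(0,1)$, and $\Delta>0$ is fixed. All procedures below are compatible with a common affine transformation of the data. We may therefore take $\Sigma=I$ and $\mu_1=-\mu_2=\delta/2$, with $\|\delta\|=\Delta$.

A linear rule $(l,b)$ assigns $x$ to $\wp_1$ when $l^t(x-b)>0$. Let $u(l)=\delta^tl/(\Delta\|l\|)$ be the cosine of the angle between $l$ and the optimal direction. With equal priors, the total probability of misclassification of the rule is

$$\mathrm{TPM}(l,b)=\Psi\Big(u(l),\frac{l^tb}{\|l\|}\Big),\qquad \Psi(u,c)=\frac12\Phi\Big(-\frac{\Delta u}2+c\Big)+\frac12\Phi\Big(-\frac{\Delta u}2-c\Big).$$

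It equals $1/2$ if $l=0$. The first lemma controls the part played by the cut-off point. (The proofs of all results are in the Appendix.)

**Lemma 1.** *Let $|u|\le1$.*

*(a) For every $c$, $\Psi(u,c)\ge\Phi\{-\Delta\max(u,0)/2\}$.*

*(b) If $c^2\le u-u_0$, then $\Psi(u,c)\le\Phi(-\Delta u_0/2)$.*

For a given procedure and training sample, let $\mathrm{TPM}_k$ be the supremum of the error of the fitted rule when at most $k$ observations are replaced by arbitrary points. The group labels are kept, and only samples on which the procedure is defined are admitted. The observations to be classified are not contaminated. Thus $\mathrm{TPM}_0$ is the error on clean data, and $N(\mathrm{TPM}_1-\mathrm{TPM}_0)$ is a finite-sample version of the gross-error sensitivity of Croux & Dehon (2001).

## 3. APPARENT SEPARATION AND TRUE ERROR

Let $\bar x_1,\bar x_2$ be the group means, $d=\bar x_1-\bar x_2$ and $\bar x=(\bar x_1+\bar x_2)/2$. Put $r_i=x_i-\bar x_j$ for $i\in I_j$, and $S=N^{-1}\sum_ir_ir_i^t$. The same quantities computed from the observations in a subset $J$ are written $\bar x_{j,J}$, $d_J$ and $S_J$. The divisor in $S_J$ remains $N$.

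Let $e_1,e_2,e_3$ be the Gram–Schmidt basis of $V=\mathrm{span}(\delta,d,\bar x)$. The vectors $d-\delta\sim N(0,4I/N)$ and $\bar x\sim N(0,I/N)$ are independent, so in Euclidean norm

$$d=\Delta e_1+2\sqrt\gamma\,e_2+o_P(1),\qquad \bar x=\sqrt\gamma\,e_3+o_P(1). \tag{4}$$

Fix a sequence $k=k_N\ge1$ with $k=o(N)$, and let $\mathcal J$ be the family of subsets with at least $N-2k$ elements. For symmetric matrices, $\preceq$ denotes the positive semidefinite order.

**Lemma 2.** *For the clean sample, the following statements hold uniformly in $J\in\mathcal J$.*

*(a) $\|\bar x_{j,J}-\bar x_j\|=o_P(1)$ for $j=1,2$.*

*(b) $d^tS_J^{-1}d=(\Delta^2+4\gamma)/(1-\gamma)+o_P(1)$.*

*(c) $\{1-\gamma-o_P(1)\}S\preceq S_J\preceq S$.*

*(d) $(l^tS_Jl)^{1/2}\ge1-\sqrt\gamma\,w(l)-o_P(1)$ uniformly over unit vectors $l$, where $w(l)$ is the distance from $l$ to $V$.*

Part (d) is a bound of the type obtained by Gordon (1988). We give a direct proof, since we also need the directions that attain it.

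For $0\le s<1$, define

$$D_s=\frac{2\sqrt{1-s}}{2-s}\sqrt{\frac{\Delta^2+4\gamma}{1-\gamma}},\qquad B_s=\sqrt{\gamma(4+D_s^2)},\qquad M_s=\sqrt{\Delta^2+B_s^2}.$$

Then $M_s^2-D_s^2=(1-\gamma)(D_0^2-D_s^2)\ge0$. The largest $\theta\in[0,\pi]$ such that

$$\Delta\cos\theta+B_s\sin\theta\ge D_s \tag{5}$$

is $\theta_s=\arccos(\Delta/M_s)+\arccos(D_s/M_s)$, and it gives equality. This notation agrees with (2) and (3), because $M_0=D_0$ and $M_\gamma^2=D_\gamma^2(1+\gamma^2/4)$.

We have $\theta_s>\theta_0$ for every $s>0$. Indeed, $\Delta\cos\theta_0+\{\gamma(4+D^2)\}^{1/2}\sin\theta_0-D$ is strictly decreasing in $D$ and vanishes at $D_0>D_s$, so (5) is strict at $\theta_0$.

Call $d^tl/(l^tSl)^{1/2}$ the apparent separation of the direction $l$. Fisher's direction maximizes it, and the maximum tends to $D_0$. The next result bounds the error of all rules that reach a given apparent separation.

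**Proposition 1.** *Let $s\in\{0,\gamma\}$. Consider any family of rules $(l,b)$ with $l\ne0$, which may depend on the data. Suppose that, uniformly over the family, $\|b-\bar x\|=o_P(1)$ and*

$$d^tl\ge\{D_s-o_P(1)\}(l^tS_Jl)^{1/2}\quad\text{for some }J\in\mathcal J.$$

*Then $\mathrm{TPM}(l,b)\le E_s+o_P(1)$ uniformly over the family. If $s=0$, then $\mathrm{TPM}(l,b)=E_0+o_P(1)$ uniformly.*

In the other direction, a rank-one change of $S$ is enough to reach the angle $\theta_s$.

**Proposition 2.** *Let $0<s<1$ and $z=S^{-1/2}d$. There are orthonormal vectors $f_1,f_2$, depending on the data only through $(d,S)$, such that*

$$z=z_1f_1+z_2f_2,\qquad z_1=\frac{\|z\|}{\sqrt{2-s}},\qquad z_2=\|z\|\sqrt{\frac{1-s}{2-s}},$$

*and such that the directions $l_{s'}=S^{-1/2}\{(1-s')z_1f_1+z_2f_2\}$ satisfy*

$$\max_{s\le s'\le1}u(l_{s'})\le\max(\cos\theta_s,0)+o_P(1).$$

*The same is true if $d$ and $S$ are computed without one specified observation.*

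These propositions explain formula (3). An ordinary observation adds to $S$ a rank-one term of relative size about $\gamma/(1-\gamma)$. If this term points along $S^{1/2}f_1$, the classical direction $S^{-1}d$ turns into $l_\gamma$. The difficulty is that a robust estimator might recognize the observation, and that it may depend on the data in an arbitrary, discontinuous way.

## 4. MOST ROBUST PLUG-IN RULES

**Theorem 1.** *Under the assumptions of Sections 1 and 2, every sequence of estimators satisfying (E) gives a plug-in rule with*

$$\mathrm{TPM}_1\ge\min(E_\gamma,1/2)-o_P(1).$$

The proof rests on three facts. First, the distances $r_i^tC^{-1}r_i$ always average to $\mathrm{tr}(C^{-1}S)$, so a positive fraction of the observations have a distance not much above this average. Second, the estimator has stretched $C$ towards each such observation, by about as much as the classical estimator does, or more. Third, by (E), the positions at which an observation is treated in this way cannot depend on the direction that separates the groups. Concentration of measure then gives such a position close to the harmful direction of Proposition 2. Concentration has been used to attack arbitrary learning procedures before, for instance by Mahloujifar, Diochnos & Mahmoody (2019), whose attack replaces roughly $\sqrt N$ observations.

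The outlier that we construct is inconspicuous. Its Mahalanobis distance from the other data has the usual size. Its distance from its group mean in the metric of $C$ exceeds the root mean square of these distances by at most an arbitrarily small proportion.

Taking $\theta=\pi/2$ in (5) shows that $\theta_\gamma\ge\pi/2$ if and only if $B_\gamma\ge D_\gamma$, that is, $\Delta^2\le\gamma^3/(1-\gamma)$. Theorem 1 therefore has the following consequences.

**Corollary 1.** *Consider a sequence of estimators satisfying (E).*

*(a) If $\Delta^2\le\gamma^3/(1-\gamma)$, then $\mathrm{TPM}_1\ge1/2-o_P(1)$.*

*(b) If $\mathrm{TPM}_0\le E_0+o_P(1)$, then the sensitivity $N(\mathrm{TPM}_1-\mathrm{TPM}_0)$ is at least $N\{\min(E_\gamma,1/2)-E_0-o_P(1)\}$, and so grows linearly in $N$.*

We now construct an estimator that attains the bound. For a subset $J$ with $|J|\ge N-k$ and $S_J$ nonsingular, define its stability by

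$$\mathrm{st}(J)=\min_{J'\subset J,\ |J\setminus J'|\le k}\lambda_{\min}(S_J^{-1}S_{J'}),$$

where $\lambda_{\min}$ is the smallest eigenvalue. Let $\hat J$ maximize $\mathrm{st}(J)$, with ties broken lexicographically, and set

$$t_1=\bar x_{1,\hat J},\qquad t_2=\bar x_{2,\hat J},\qquad C=S_{\hat J}. \tag{6}$$

This estimator satisfies (E). For $k=1$ it deletes at most one observation, so as to minimize the largest remaining leverage. The idea of looking for a subset that is stable under further deletions comes from the resilience criterion of Steinhardt, Charikar & Valiant (2018).

**Theorem 2.** *Let $1\le k=o(N)$. Under the assumptions of Sections 1 and 2, the plug-in rule based on (6) satisfies*

$$\mathrm{TPM}_0=E_0+o_P(1)\qquad\text{and}\qquad\mathrm{TPM}_k\le E_\gamma+o_P(1).$$

*Hence, if $\Delta^2\ge\gamma^3/(1-\gamma)$, the smallest limit in probability of $\mathrm{TPM}_k$ over all sequences of estimators satisfying (E) is exactly $E_\gamma$.*

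So the most robust plug-in rule does as well as Fisher's rule on clean data. Its whole limiting loss is caused by the first outlier, and the next $k-1$ add nothing. The proof uses the Kantorovich inequality, which Bickel & Levina (2004) applied to discriminant rules with a misspecified covariance matrix.

## 5. A RULE THAT AVOIDS THE LOSS

The loss in Theorem 1 comes from the plug-in construction, and the contaminated sample still holds enough information to avoid it. To show this, we robustify the apparent separation directly. Let $\tilde\lambda$ be any maximizer over $l\ne0$ of

$$Q(l)=\max_{|J|\ge N-k}\ \min_{J'\subset J,\ |J\setminus J'|\le k}\ \frac{d_{J'}^t\,l}{(l^tS_{J'}l)^{1/2}}. \tag{7}$$

We use the rule $(\tilde\lambda,(t_1+t_2)/2)$, with $t_1,t_2$ from (6). This construction is invariant under affine transformations applied to both groups together. Unlike an estimator satisfying (E), it uses the difference between the groups to decide which observations to trust.

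**Proposition 3.** *Let $1\le k=o(N)$. For the rule based on (7), both $\mathrm{TPM}_0$ and $\mathrm{TPM}_k$ tend to $E_0$ in probability.*

Table 1 shows the size of the gap. For $\Delta=4$ and $\gamma=0.4$, the rule based on (7) keeps the limiting error at 7.0%, whereas one outlier takes every equivariant plug-in rule to at least 11.4%. As $\gamma\downarrow0$, an expansion of (2) and (3) gives

$$E_\gamma-E_0\sim\tfrac14\,\phi(\Delta/2)\sqrt{\Delta^2+4}\;\gamma^{3/2},$$

where $\phi$ is the standard normal density. The gap thus disappears as the ratio of dimension to sample size goes to zero, as the influence function suggests.

*Table 1: Limiting error $E_0$ of Fisher's rule on clean data, and minimax error $E_\gamma$ of equivariant plug-in rules with one outlier, computed from (2) and (3).*

| | | $\gamma=0.1$ | $0.25$ | $0.4$ | $0.6$ | $0.8$ |
|---|---|---|---|---|---|---|
| $\Delta=2$ | $E_0$ | 0.183 | 0.219 | 0.256 | 0.309 | 0.369 |
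| | $E_\gamma$ | 0.189 | 0.244 | 0.307 | 0.396 | 0.481 |
| $\Delta=4$ | $E_0$ | 0.030 | 0.046 | 0.070 | 0.119 | 0.207 |
| | $E_\gamma$ | 0.033 | 0.062 | 0.114 | 0.227 | 0.380 |

## 6. CONCLUSION

In fixed dimension, the effect of an outlier on the classification error can be controlled by the choice of a $\rho$-function. When the dimension is proportional to the sample size, no equivariant estimator keeps the worst-case error of the plug-in rule at the level of Fisher's rule on clean data. The damage passes through the scatter estimate, which does not appear in the first-order influence function. It is done by an observation that looks ordinary within its own group.

The results have several limits.

- They concern normal populations with equal priors and equal sample sizes. They describe the worst case, in which both the replaced observation and its new position may depend on the sample and the parameters.
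- Estimators that shrink towards a fixed matrix do not satisfy (E) and are not covered.
- Theorem 1 bounds the contaminated error from below. For an estimator whose clean error already exceeds the bound, it does not assert a further increase.
- The estimator (6) treats the two groups jointly. The lower bound applies to averages of two separately computed scatter matrices, but we have not shown that it is attained in that smaller class.
- The procedures (6) and (7) need $k$ as an input and search over subsets. For large $k$ they are benchmarks and not practical proposals.

## APPENDIX

We use the following standard results.

**(F1)** Let $Y=Z^tZ/N$, where $Z$ is an $N'\times p$ standard normal matrix and $N'/N\to1$. The extreme eigenvalues of $Y$ tend to $(1\pm\sqrt\gamma)^2$ in probability, and its spectral distribution tends to the Marčenko–Pastur law (Bai & Silverstein 2010, Chapters 3 and 5). For $\nu<(1-\sqrt\gamma)^2$, the Stieltjes transform $m(\nu)$ of this law is the branch of $\nu=1/(1+\gamma m)-1/m$ that vanishes at $-\infty$. By rotation invariance of $Y$, unit vectors $a,a'$ independent of $Y$ then satisfy

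$$a^t(Y-\nu I)^{-1}a'=m(\nu)\,a^ta'+o_P(1),\qquad a^t(Y-\nu I)^{-2}a'=m'(\nu)\,a^ta'+o_P(1).$$

For $0<w<1$, put $\nu_w=1+\gamma-\sqrt\gamma\,(w+1/w)$. This increases from $-\infty$ to $(1-\sqrt\gamma)^2$. Substitution and differentiation give

$$m(\nu_w)=m_w=\frac{w}{\sqrt\gamma\,(1-\sqrt\gamma\,w)},\qquad m'(\nu_w)=\frac{m_w^2}{1-w^2},\qquad \nu_w+\frac{1-w^2}{m_w}=(1-\sqrt\gamma\,w)^2. \tag{8}$$

**(F2)** If $N'\ge p$ and $a\ne0$ is independent of $Z$, then $\|a\|^2/a^t(Z^tZ)^{-1}a$ is $\chi^2_{N'-p+1}$ and independent of $a$ (Muirhead 1982, Theorem 3.2.12). Also, $Z(Z^tZ)^{-1/2}$ is uniform on the matrices with orthonormal columns and is independent of $Z^tZ$.

**(F3)** A 1-Lipschitz function of a standard normal vector falls more than $t$ below its median with probability at most $\exp(-t^2/2)$ (Ledoux 2001, Chapter 2). On the unit sphere of $\mathbb R^p$, the Euclidean $t$-neighborhood of a set of probability at least $1/2$ has probability at least $1-2\exp(-pt^2/2)$ (Matoušek 2002, Theorem 14.1.1). It follows, by considering complements, that a set of probability greater than $2\exp(-pt^2/2)$ has a $t$-neighborhood of probability at least $1/2$. Its $2t$-neighborhood then has probability at least $1-2\exp(-pt^2/2)$.

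*Proof of Lemma 1:* With $Z$ a standard normal variable, $\Psi(u,c)=\frac12-\frac12\,\mathrm{sign}(u)\,P(|Z-c|\le\Delta|u|/2)$. Put $h=\exp(-c^2/2)$. For $a\ge0$ we claim that

$$P(|Z|\le ha)\le P(|Z-c|\le a)\le P(|Z|\le a). \tag{9}$$

The right inequality holds by symmetry and unimodality. For the left one, let $G(a)$ be the middle term minus the left term. Then $G'(a)=2h\{\phi(a)\cosh(ca)-\phi(ha)\}$, which has the sign of $a^{-2}\log\cosh(ca)-(1-h^2)/2$. This expression is nonincreasing in $a$, so $G'$ changes sign at most once, from positive to negative. Since $G(0)=G(\infty)=0$, we get $G\ge0$.

The right inequality of (9) gives (a), and it gives (b) when $u<0$. For $u\ge0$, part (b) follows from the left inequality and $hu\ge u-c^2/2\ge u_0$. ∎

*Proof of Lemma 2:* The family $\mathcal J$ has $\exp\{o(N)\}$ members. A statement that fails with probability exponentially small in $N$, uniformly in $J$, therefore holds for all $J$ at once with probability tending to one. Each $S_J$ is a function of the residuals $r_i$, so it is independent of $(d,\bar x)$. Moreover $NS_J$ is Wishart with $|J|-2$ degrees of freedom.

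(a) Take any sample, contaminated or not, and sets $J\subset J'$ in $\mathcal J$ having $n_j$ and $n_j'$ members in group $j$. The analysis of variance identity gives $S_J\preceq S_{J'}$. If $n_j'>n_j$, it also gives

$$N(S_{J'}-S_J)\succeq\frac{n_jn_j'}{n_j'-n_j}\,(\bar x_{j,J'}-\bar x_{j,J})(\bar x_{j,J'}-\bar x_{j,J})^t.$$

Hence, with the operator norm on the right,

$$\|\bar x_{j,J'}-\bar x_{j,J}\|^2\le\frac{2kN}{(n-2k)^2}\,\|S_{J'}\|. \tag{10}$$

Now let $J'$ be the whole clean sample and use $\|S\|=O_P(1)$.

(b) This follows from (F2), (4) and the exponential tail bounds for chi-square variables.

(c) By Cochran's theorem, $N(S-S_J)=G^tG$, where $G$ is a standard normal matrix with $N-|J|\le2k$ rows, independent of $S_J$. The largest eigenvalue of $S_J^{-1}(S-S_J)$ is the norm of $H=G(NS_J)^{-1}G^t$. For a fixed unit vector $a$, (F2) shows that $a^tHa$ is a ratio of independent $\chi^2_p$ and $\chi^2_{|J|-p-1}$ variables. It exceeds $\gamma/(1-\gamma)+\varepsilon$ with exponentially small probability.

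The unit sphere of $\mathbb R^{N-|J|}$ has an $\varepsilon$-net with at most $(3/\varepsilon)^{2k}=\exp\{o(N)\}$ points, and $(1-2\varepsilon)\|H\|$ is at most the maximum of $a^tHa$ over the net. Thus $\|H\|\le\gamma/(1-\gamma)+o_P(1)$ uniformly in $J$, which gives (c).

(d) By monotonicity it suffices to treat $|J|=N-2k$. Fix such a $J$ and $0<w<1$. With probability tending to one, $S_J-\nu_wI$ is positive definite. If $a$ is the projection of a unit vector $l$ on $V$, the Cauchy–Schwarz inequality gives

$$\|a\|^4=(a^tl)^2\le a^t(S_J-\nu_wI)^{-1}a\;\cdot\;l^t(S_J-\nu_wI)l.$$

Applying (F1) to $e_1,e_2,e_3$, we obtain uniformly in $l$

$$l^tS_Jl\ge\nu_w+\{1-w(l)^2\}/m_w-o_P(1).$$

For each $x\in[0,1]$, the supremum over $w$ of $\nu_w+(1-x^2)/m_w$ is at least $(1-\sqrt\gamma\,x)^2$. To see this, take $w=x$ in (8), or let $w\to x$ if $x$ is an endpoint. By compactness of $[0,1]$, finitely many values of $w$ achieve this bound for all $x$, up to any prescribed error. This proves (d) for one set $J$.

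Now condition on $V$ and write $S_J=Z^tZ/N$. We have just shown that the median of $\min_{\|l\|=1}\{N^{-1/2}\|Zl\|+\sqrt\gamma\,w(l)\}$ has lower limit at least 1. This function of $Z$ is $N^{-1/2}$-Lipschitz. By (F3) it is below $1-\varepsilon$ with exponentially small probability. ∎

*Proof of Proposition 1:* Take $\|l\|=1$. Let $u,u_2,u_3$ be its coordinates along $e_1,e_2,e_3$, and let $r=(1-u^2-u_3^2)^{1/2}=\{u_2^2+w(l)^2\}^{1/2}$. By (4), $\mathrm{TPM}(l,b)=\Psi(u,\sqrt\gamma\,u_3)+o_P(1)$. The hypothesis, (4) and Lemma 2(d) give

$$\Delta u+2\sqrt\gamma\,u_2+\sqrt\gamma\,D_s\,w(l)\ge D_s-o_P(1).$$

By the Cauchy–Schwarz inequality, $\Delta u+B_sr\ge D_s-o_P(1)$. By compactness and continuity, it suffices to study $\Psi(u,\sqrt\gamma\,u_3)$ on the set

$$u^2+r^2+u_3^2=1,\qquad r\ge0,\qquad\Delta u+B_sr\ge D_s.$$

For $s=0$ we have $\Delta^2+B_0^2=D_0^2$. The set then reduces to the point with $u=\cos\theta_0$ and $u_3=0$, where $\Psi=E_0$.

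Let $s=\gamma$, and omit the subscripts on $\theta,B,D,M$. Since $r\le(1-u^2)^{1/2}$, the definition of $\theta$ through (5) gives $u\ge\cos\theta$. Also $r-\sin\theta\ge-\Delta(u-\cos\theta)/B$. Convexity of the square yields

$$u_3^2=1-u^2-r^2\le-2\cos\theta\,(u-\cos\theta)-2\sin\theta\,(r-\sin\theta)\le2(u-\cos\theta)\,\frac{\Delta\sin\theta-B\cos\theta}{B}.$$

Here $\Delta\sin\theta-B\cos\theta=(M^2-D^2)^{1/2}=\gamma D/2$ and $B\ge\sqrt\gamma\,D$. Therefore $\gamma u_3^2\le u-\cos\theta$, and Lemma 1(b) gives $\Psi\le E_\gamma$. ∎

*Proof of Proposition 2:* Put

$$w=\frac{\sqrt\gamma\,D_s\sin\theta_s}{B_s}\in(0,1),\qquad a=\cos\theta_s\,e_1+\frac{2\sqrt\gamma\,\sin\theta_s}{B_s}\,e_2,\qquad l^*=\frac{(S-\nu_wI)^{-1}a}{m_w}.$$

Then $\|a\|^2=1-w^2$. By (F1), (8) and (4), the following limits hold in probability: $\|l^*\|\to1$, $u(l^*)\to\cos\theta_s$, $l^{*t}Sl^*\to(1-\sqrt\gamma\,w)^2$, and

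$$d^tl^*\to\Delta\cos\theta_s+\frac{4\gamma\sin\theta_s}{B_s}=D_s-\frac{\gamma D_s^2\sin\theta_s}{B_s}=D_s(1-\sqrt\gamma\,w).$$

Taking $w=\sqrt\gamma$ in (8) gives $m(0)=(1-\gamma)^{-1}$ and $m'(0)=(1-\gamma)^{-3}$. Hence $\|z\|\to D_0$ and $u(S^{-1}d)\to\cos\theta_0$. The cosine of the angle between $S^{1/2}l^*$ and $z$ thus tends to $D_s/D_0=2\sqrt{1-s}/(2-s)<1$.

In the plane of these two vectors there are two orthonormal pairs $(f_1,f_2)$ with $z=z_1f_1+z_2f_2$. They are mirror images of each other about $z$. For both, the angle between $(1-s)z_1f_1+z_2f_2$ and $z$ has cosine exactly $2\sqrt{1-s}/(2-s)$. Choose the pair for which this vector lies on the same side of $z$ as $S^{1/2}l^*$. Its angle with $S^{1/2}l^*$ then tends to zero. As the condition number of $S$ is bounded in probability, $u(l_s)\to\cos\theta_s$.

Now let $\max(\cos\theta_s,0)<u_0<\cos\theta_0$, and note that $l_0=S^{-1}d$. The function $s'\mapsto\delta^tl_{s'}-u_0\Delta\|l_{s'}\|$ is concave. With probability tending to one it is positive at $0$ and negative at $s$, and hence negative on $[s,1]$. Letting $u_0$ decrease gives the result.

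We used only (F1), the expansion of $d$ in (4), and the independence of $d$ and $S$. These remain valid when one specified observation is omitted. ∎

*Proof of Theorem 1:* Fix $\varepsilon>0$ and put $E=\min(E_\gamma,1/2)-\varepsilon$. Since $\theta_s$ is continuous in $s$, we can choose $0<s<\gamma$ and $u_0>\max(\cos\theta_s,0)$ with $\Phi(-\Delta u_0/2)>E$. Then choose $0<\eta<1$ with

$$(1-\gamma)(1+\eta)/(1-\eta)<1-s. \tag{11}$$

Let $L=\log N$. The letter $K$ denotes positive constants that do not depend on $N$, on the index $i$ below, or on the estimator.

*Step 1: Leave-one-out coordinates.* Fix $i\in I_j$. A subscript $(i)$ means that $x_i$ is omitted. Put $A=S_{(i)}^{1/2}$, $z=A^{-1}d_{(i)}$ and $\beta=(n-1)/n$. Let $U$ be the $(N-1)\times p$ matrix of residuals of the reduced sample, multiplied on the right by $A^{-1}$. Code the position of the $i$th observation, genuine or not, by

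$$v=(\beta/N)^{1/2}A^{-1}(x_i-\bar x_{j(i)}).$$

The usual updating formulas read

$$S=A(I+vv^t)A,\qquad r_i=(\beta N)^{1/2}Av,\qquad d=d_{(i)}+\alpha Av,$$

where $\alpha=(-1)^{j+1}\,2(\beta N)^{-1/2}$. Define $\tau=t_1-t_2-d$, $\Omega=AC^{-1}A$ and $g=AC^{-1}\tau$. Then

$$A\hat\lambda=\Omega(z+\alpha v)+g. \tag{12}$$

By (E), $C$ and $\tau$ are linearly equivariant functions of the residuals $r_1,\dots,r_N$ alone. The vectors $A^{-1}r_1,\dots,A^{-1}r_N$ are fixed linear combinations of $v$ and the rows of $U$. Hence $(\Omega,g)$ is a function of $(U,v)$. For orthogonal $O$, changing $(U,v)$ into $(UO^t,Ov)$ changes $(\Omega,g)$ into $(O\Omega O^t,Og)$.

In the clean sample, (F2) shows that $U$ is independent of $(\bar x_{1(i)},\bar x_{2(i)},S_{(i)},x_i)$, and that $UO^t$ has the same distribution as $U$. The genuine $v$ is therefore independent of $U$. It is spherically distributed, because the joint law of $S_{(i)}$ and $x_i-\bar x_{j(i)}$ is rotation invariant. Also $\|v\|^2\to\gamma/(1-\gamma)$ in probability, by (F2).

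*Step 2: Typical indices.* Call $i$ *typical* in a sample if the estimator is defined at that sample, if $|(1-\gamma)\|v\|^2/\gamma-1|\le\eta$, and if

$$r_i^tH_1r_i\le(1+\eta)\,\mathrm{tr}(H_1S),\qquad r_i^tH_2r_i\le L\,\mathrm{tr}(H_2S),\qquad r_i^tH_3r_i\le L\,\mathrm{tr}(H_3S). \tag{13}$$

Here $H_1=C^{-1}$, $H_2=C^{-1}SC^{-1}$ and $H_3=C^{-1}\tau\tau^tC^{-1}$. Being typical means that $(U,v)$ belongs to a Borel set $\mathcal T_i$, which is invariant under $(U,v)\mapsto(UO^t,Ov)$.

For any $H$, the average of $r_i^tHr_i$ over $i$ is $\mathrm{tr}(HS)$. By Markov's inequality, at most $N/(1+\eta)+2N/L$ indices violate (13). In the clean sample, $o_P(N)$ indices violate the condition on $\|v\|$. So, with probability tending to one, the clean sample has at least $\eta N/4$ typical indices.

In the coordinates of Step 1, the inequalities (13) imply

$$\beta N\,v^t\Omega v\le(1+\eta)(\mathrm{tr}\,\Omega+v^t\Omega v),$$

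$$\beta N\|\Omega v\|^2\le L(1+\|v\|^2)^2\,\mathrm{tr}\,\Omega^2,\qquad\beta N(v^tg)^2\le L(1+\|v\|^2)\|g\|^2.$$

Write $\hat v=v/\|v\|$, $\kappa=\mathrm{tr}\,\Omega/p$ and $\sigma=(\mathrm{tr}\,\Omega^2/p)^{1/2}$, so that $0<\kappa\le\sigma$ and $\|\Omega\|\le\sqrt p\,\sigma$. By (11), for large $N$ a typical index satisfies

$$\hat v^t\Omega\hat v\le(1-s)\kappa,\qquad\|\Omega\hat v\|\le K\sqrt L\,\sigma,\qquad|\hat v^tg|\le K\sqrt{L/p}\,\|g\|. \tag{14}$$

*Step 3: Reduction to one index.* Let $\mathcal G_i$ be the event that $i$ is typical in the clean sample. Let $\mathcal F_i$ be the event that no replacement of $x_i$ gives an error greater than $E$. This event depends only on the other observations. It is the complement of a projection of a Borel set, so it is measurable for the completed probability. If $\mathrm{TPM}_1\le E$, all the $\mathcal F_i$ occur. By Step 2 and Markov's inequality,

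$$P(\mathrm{TPM}_1\le E)\le o(1)+\frac4\eta\max_iP(\mathcal F_i\cap\mathcal G_i).$$

Let $\pi_i(U)=P(\mathcal G_i\mid U)$, which is the probability that the law of the genuine $v$ gives to the section of $\mathcal T_i$ at $U$. Then $\pi_i(UO^t)=\pi_i(U)$, and

$$P(\mathcal F_i\cap\mathcal G_i)\le1/L+P\{\mathcal F_i,\ \pi_i(U)\ge1/L\}.$$

It remains to show that the last probability tends to zero uniformly in $i$.

*Step 4: Choice of the outlier.* Represent $U$ as $U_0O^t$, where $U_0$ has the law of $U$ and $O$ is uniform on the orthogonal group. The matrices $U_0$ and $O$ and the triple $(\bar x_{1(i)},\bar x_{2(i)},S_{(i)})$ are taken independent. Let $f_1,f_2,z_1,z_2$ and $l_{s'}$ be given by Proposition 2, applied to $(d_{(i)},S_{(i)})$. Outside an event of vanishing probability, $z_1$, $z_2$ and the eigenvalues of $A$ lie in $[1/K,K]$, and

$$u(l_{s'})\le u_0\quad\text{for all }s\le s'\le1. \tag{15}$$

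Condition on a value of the triple with these properties, and on a value of $U_0$ with $\pi_i(U_0)\ge1/L$. Only $O$ is now random. All stochastic bounds below are uniform in $i$ and in the values on which we have conditioned.

Put $a_1=O^tf_1$ and $a_2=O^tf_2$. Then $a_1$ is uniform on the unit sphere and, given $a_1$, the vector $a_2$ is uniform on the unit sphere of $a_1^\perp$. Since the genuine $v$ is spherical, the closure of $\{v/\|v\|:(U_0,v)\in\mathcal T_i\}$ has uniform probability at least $1/L$. Apply (F3) with $t=\sqrt{L/p}$. For large $N$, with probability at least $1-2/\sqrt N$, there is a $v$ such that

$$(U_0,v)\in\mathcal T_i\qquad\text{and}\qquad\|\hat v-a_1\|<3\sqrt{L/p}. \tag{16}$$

Take the first such $v$ in a fixed countable dense subset of the section of $\mathcal T_i$ at $U_0$. This choice is a measurable function of $a_1$ alone. We work on the event that it exists, and we replace $x_i$ by the point whose code is $Ov$.

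From now on $(\Omega,g)$ denotes the pair attached to $(U_0,v)$. It satisfies (14), and it depends on $O$ only through $a_1$. By (12), the plug-in direction of the contaminated sample is given by

$$A\hat\lambda=O(q+\alpha\Omega v),\qquad q=h+z_2\Omega a_2,\qquad h=z_1\Omega a_1+g. \tag{17}$$

*Step 5: The vector $q$.* Put $T=\|h\|+\sigma$. From (14), (16) and $\|\Omega\|\le\sqrt p\,\sigma$, we get $\|\Omega a_1\|\le K\sqrt L\,\sigma$, and therefore $\|g\|\le K\sqrt L\,T$. Using (14) and (16) again,

$$|a_1^t\Omega a_1-\hat v^t\Omega\hat v|+|a_1^tg|+\|\alpha\Omega v\|\le KLT/\sqrt p. \tag{18}$$

Condition on $a_1$. For a fixed vector $y$, we have $E(y^ta_2)^2\le\|y\|^2/(p-1)$. The form $a_2^t\Omega a_2$ has mean $(\mathrm{tr}\,\Omega-a_1^t\Omega a_1)/(p-1)$ and variance at most $2\,\mathrm{tr}\,\Omega^2/(p-1)^2$. Define $s'$ by $\hat v^t\Omega\hat v=(1-s')\kappa$, so that $s\le s'\le1$ by (14). These facts and (18) give

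$$a_1^tq=(1-s')\kappa z_1+O_P(LT/\sqrt p),\qquad a_2^tq=\kappa z_2+O_P(LT/\sqrt p). \tag{19}$$

We next show that $T=O_P(\|q\|)$. Let $Y$ be a normal vector with $\xi=E\|Y\|^2>0$. Along its principal axes, let $b_r$ be the means and $c_r^2$ the variances. Since $\exp(-x)\le(1+2x)^{-1/2}$ for $x\ge0$, we have for $t>0$

$$E\exp(-t\|Y\|^2)=\prod_r\frac{\exp\{-tb_r^2/(1+2tc_r^2)\}}{(1+2tc_r^2)^{1/2}}\le\prod_r(1+2tc_r^2+2tb_r^2)^{-1/2}\le(1+2t\xi)^{-1/2}.$$

Taking $t=1/(2x\xi)$ in Markov's inequality yields

$$P(\|Y\|^2\le x\xi)\le2\sqrt x\qquad\text{for all }x>0. \tag{20}$$

Write $a_2=\zeta/\|\zeta\|$, with $\zeta$ standard normal in $a_1^\perp$, and take $Y=h+z_2\Omega\zeta/\sqrt p$. Then $\|q-Y\|=O_P(\sigma/\sqrt p)$ and, for large $N$,

$$\xi=\|h\|^2+z_2^2\big(\sigma^2-\|\Omega a_1\|^2/p\big)\ge T^2/K.$$

So (20) gives $T=O_P(\|q\|)$. In particular, the error terms in (18) and (19) are $o_P(\|q\|)$.

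*Step 6: The error of the contaminated rule.* Let $y_\perp$ be the projection of $Oq$ on $\{f_1,f_2\}^\perp$. Since $Oa_1=f_1$ and $Oa_2=f_2$, equations (17)–(19) give

$$\hat\lambda=\kappa\,l_{s'}+A^{-1}y_\perp+o_P(\|q\|).$$

Given $(a_1,a_2)$, the vector $q$ is fixed, and $y_\perp$ is uniform on a sphere in $\{f_1,f_2\}^\perp$ of radius at most $\|q\|$. Its inner products with the fixed bounded vectors $A^{-1}\delta$, $A^{-2}f_1$ and $A^{-2}f_2$ are therefore $o_P(\|q\|)$. Since $\kappa\le T=O_P(\|q\|)$, it follows that

$$\delta^t\hat\lambda=\kappa\,\delta^tl_{s'}+o_P(\|q\|),\qquad\|\hat\lambda\|^2\ge\kappa^2\|l_{s'}\|^2-o_P(\|q\|^2).$$

By (15) and $u_0>0$, we obtain $\delta^t\hat\lambda\le u_0\Delta\|\hat\lambda\|+o_P(\|q\|)$. By (17) and (18), $\|\hat\lambda\|\ge\|q\|/K>0$ with probability tending to one. Hence $u(\hat\lambda)\le u_0+o_P(1)$.

Whatever the value of $(t_1+t_2)/2$, Lemma 1(a) now shows that the error is at least $\Phi(-\Delta u_0/2)-o_P(1)$. This exceeds $E$ with probability tending to one. The conditional probability of $\mathcal F_i$ thus tends to zero uniformly, as Step 3 required. ∎

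*Proof of Theorem 2:* If $H$ is symmetric with eigenvalues in $[1-s,1]$, then $(I-H)\{H-(1-s)I\}\succeq0$. This yields the Kantorovich inequality in the form

$$(2-s)\,y^tHy\ge\|Hy\|^2+(1-s)\|y\|^2\ge2\sqrt{1-s}\,\|y\|\,\|Hy\|. \tag{21}$$

Consider any sample in which at most $k$ observations have been replaced, and let $J_0$ be the set of unchanged indices. The quantities $\mathrm{st}$, $\hat J$, $t_j$ and $C$ are computed from this sample, while $\bar x_j$, $d$, $S$ and $S_J$ refer to the clean one. All $o_P(1)$ terms are uniform over the contaminations.

The subsets that enter $\mathrm{st}(J_0)$ are clean and belong to $\mathcal J$. By Lemma 2(c), $\mathrm{st}(\hat J)\ge\mathrm{st}(J_0)\ge1-\gamma-o_P(1)$. The set $J=\hat J\cap J_0$ is clean, belongs to $\mathcal J$, and satisfies $|\hat J\setminus J|\le k$. Hence

$$\{1-\gamma-o_P(1)\}\,C\preceq S_J\preceq C.$$

In particular $\|C\|=O_P(1)$. Applying (10) to $J\subset\hat J$ in the contaminated sample, and then Lemma 2(a), gives $t_j=\bar x_j+o_P(1)$.

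Use (21) with $H=S_J^{1/2}C^{-1}S_J^{1/2}$, $y=S_J^{-1/2}(t_1-t_2)$ and $s=\gamma+o_P(1)$. Then $Hy=S_J^{1/2}\hat\lambda$. By Lemma 2(d) the eigenvalues of $S_J$ are bounded away from zero, so Lemma 2(b) gives $\|y\|=D_0+o_P(1)$. Replacing $t_1-t_2$ by $d$ in the resulting inequality, we get

$$d^t\hat\lambda\ge\{D_\gamma-o_P(1)\}(\hat\lambda^tS_J\hat\lambda)^{1/2}.$$

Proposition 1 now gives $\mathrm{TPM}_k\le E_\gamma+o_P(1)$.

For the clean sample, $J=\hat J$ and $H=I$. The same argument with $s=0$ gives $\mathrm{TPM}_0=E_0+o_P(1)$. Finally, $\Delta^2\ge\gamma^3/(1-\gamma)$ is equivalent to $E_\gamma\le1/2$. The last assertion therefore follows from Theorem 1 and $\mathrm{TPM}_k\ge\mathrm{TPM}_1$. ∎

*Proof of Proposition 3:* Keep the notation of the preceding proof, and compute $Q$ from the contaminated sample. Every subset $J'$ in (7) contains at least $N-3k$ clean observations. For large $N$, all the scatter matrices in (7) are thus almost surely nonsingular. Hence $Q$ is continuous on the unit sphere and has a maximizer.

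Let $l_0=S^{-1}d$ be Fisher's direction for the clean sample. Taking $J=J_0$ in (7) and using Lemma 2(a)–(c), we find

$$Q(\tilde\lambda)\ge Q(l_0)\ge\min_{J'\in\mathcal J}\frac{d_{J'}^t\,l_0}{(l_0^tS_{J'}l_0)^{1/2}}\ge D_0-o_P(1).$$

Let $J$ attain the maximum in $Q(\tilde\lambda)$. The clean set $J'=J\cap J_0$ belongs to $\mathcal J$ and is admissible in the inner minimum. Therefore $d_{J'}^t\tilde\lambda\ge Q(\tilde\lambda)(\tilde\lambda^tS_{J'}\tilde\lambda)^{1/2}$. By Lemma 2(a) and (d),

$$d^t\tilde\lambda\ge\{D_0-o_P(1)\}(\tilde\lambda^tS_{J'}\tilde\lambda)^{1/2}.$$

We have already shown that $(t_1+t_2)/2=\bar x+o_P(1)$. Proposition 1 with $s=0$ completes the proof. ∎
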